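# How High Can Rolling Alone Take a Soaring Bird? A Sharp Ceiling and Exact Steering for Dynamic Soaring at Large Glide Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soaring birds pay for drag with energy taken from wind shear. Eisa and Pokhrel described this flight by a point-mass system whose only input is the roll rate, and gave a local controllability result along one trajectory. We determine how far in altitude controllability can extend when the glide ratio $G$ is large. The wind is steady, horizontal and a function of altitude. Speeds are measured in units of the terminal speed $V_t$, and lengths in units of $V_t^2/g$.

First, let $G\ge4$ and $X\ge1$. In any wind of total variation at most $2X/G$, and under any control, a bird that starts at its level-flight speed gains an altitude of at most $(1+O(1/G))H(X)$, where $H(X)=\max_{n\ge1}\frac n2\log(1+X^2/n^2)$. Second, for large $G$ and unlimited roll rate, a staircase of sufficiently thin logistic layers attains this bound up to a factor $1+O(1/G)$. In such a wind, rolling steers exactly between any two states in a prescribed compact part of an explicit region, whatever their horizontal positions.

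It follows that the least mean shear permitting an unbounded climb is $(4.97\ldots+O(1/G))/G$, whereas uniform shear must exceed $2/\sqrt{G+1}$. For a parabolic drag polar, in the limit of small drag, holding the lift coefficient constant multiplies this least mean shear by $3\sqrt3/4$.

## 1. Introduction

### 1.1. Flight physics of soaring birds

An albatross can fly for hours without flapping by moving back and forth between slow and fast air. Rayleigh [2] explained the mechanism, now called dynamic soaring (DS). Ground velocity is continuous when the bird crosses from one air mass to another, so a well-aimed crossing raises its airspeed.

Much of the quantitative theory asks for the weakest wind that supports an energy-neutral cycle. This question has been studied numerically [3, 4], by approximate analysis [5], and for linear shear [6]. For one thin layer and a large glide ratio, Bousquet, Triantafyllou and Slotine [7] found that shallow crosswind arcs outperform half turns. Their energy balance gives a top airspeed of about $GW_0/2$ at a wind jump $W_0$. Cycles that rise about 200 m in the atmospheric boundary layer were computed in [8].

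### 1.2. Motivation: from local to global controllability

The controllability of DS was studied with geometric control theory in [9]. Eisa and Pokhrel [1] simplified the model by fixing the lift coefficient and taking the roll rate as the only input. They gave a local controllability result along one reference trajectory in a logistic wind, and then chose the input by extremum seeking control (ESC).

Their motivation is global: the simplified bird should be able to get to any state. A Lie bracket test at one point cannot decide this, because it does not measure how much the wind can supply over a long flight. We therefore ask three questions. How far can a given amount of wind take the bird? Which wind profile takes it highest? What is lost by fixing the lift coefficient?

### 1.3. Contribution and organization of this paper

Section 2 sets up the model. Section 3 proves a ceiling in terms of the total variation of the wind (Theorem 3.3). It holds for every control law, for winds that may turn with altitude, and for bounded variable lift coefficients. In particular, the system of [1] is never globally controllable in a wind of finite total variation.

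Section 4 proves exact controllability by rolling alone in staircases of logistic layers (Theorem 4.4). This needs a large glide ratio, thin layers and an unlimited roll rate. The controllable region reaches the ceiling up to a relative error $O(1/G)$.

Section 5 derives the least mean shear for an unbounded climb and the factor $3\sqrt3/4$. It also matches the two theorems for the single layer of [1], in a range of wind strengths. We know of no earlier sharp bound on altitude gain over all wind profiles, and of no earlier global controllability theorem for this system. The local result of [1] is not used.

## 2. Problem formulation

### 2.1. Modeling of wind shear

The wind is $\mathbf w(z)=W(z)\mathbf e$, where $\mathbf e=(0,-1,0)$. The model of [1, 7] is the logistic layer

$$W(z)=\frac{W_0}{1+e^{-z/\delta}}.\tag{2.1}$$

We also use staircases of $n$ such layers, $1\le n\le\infty$:

$$W(z)=\sum_{0\le j<n}\frac{2a}{1+e^{-(z-j\Delta)/\delta}}.\tag{2.2}$$

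### 2.2. Flight dynamics model

Let $m$ be the mass, $S$ the wing area, $\rho$ the constant air density, and $C_L,C_D$ the lift and drag coefficients. Put $G=C_L/C_D$ and $d=\rho SC_D/(2m)$. We take $1/d$ as the unit of length and $V_t=\sqrt{g/d}$ as the unit of speed. With $\dot W=W'(z)\dot z$, the system of [1] becomes

$$\begin{aligned}
&\dot x=V\cos\gamma\cos\psi,\qquad \dot y=V\cos\gamma\sin\psi-W,\qquad \dot z=V\sin\gamma,\\
&\dot V=-V^2-\sin\gamma+\dot W\cos\gamma\sin\psi,\\
&V\dot\gamma=GV^2\cos\phi-\cos\gamma-\dot W\sin\gamma\sin\psi,\\
&V\cos\gamma\,\dot\psi=GV^2\sin\phi+\dot W\cos\psi,\qquad \dot\phi=u .
\end{aligned}\tag{2.3}$$

Here $V>0$ is the airspeed and $|\gamma|<\pi/2$ is the flight path angle. The heading $\psi$ and the roll angle $\phi$ are taken modulo $2\pi$. An input $u$ is admissible if it is measurable and bounded on bounded time intervals; no common bound is imposed. The speed of straight flight with lift equal to weight is $G^{-1/2}$, which we call the level-flight speed.

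The ceiling holds for a wider class of motions. Let $\mathbf k$ be the upward unit vector.

**Definition 1 (flights).** Let $\Lambda\ge1$, and let $\mathbf w$ be a $C^1$ horizontal vector function of altitude. A *$(G,\Lambda)$-flight* is an absolutely continuous solution of

$$\dot z=v_z,\qquad \dot{\mathbf v}=-DV\mathbf v+\mathbf L-\mathbf k-v_z\mathbf w'(z),\qquad V=|\mathbf v|,\tag{2.4}$$

where $D(t)$ and $\mathbf L(t)$ are measurable, $1\le D\le\Lambda$, $\mathbf L\perp\mathbf v$ and $|\mathbf L|\le GDV^2$.

Every trajectory of (2.3) is a $(G,1)$-flight, with air velocity $\mathbf v$ and $|\mathbf L|=GV^2$. It is also a $(G',1)$-flight for every $G'\ge G$.

### 2.3. The altitude gain problem

Define

$$h(V)=\tfrac12\log(1+V^2),\qquad P=z+h(V).$$

**Example 1.** In a constant wind with $D=1$,

$$\dot P=\frac{V^2(\dot z-V)}{1+V^2}\le0,\tag{2.5}$$

with equality in a vertical climb. Thus $P$ is the height that the bird can reach by coasting. According to [7], a thin layer with jump $2\sigma/G$ supports an airspeed close to $\sigma$. This suggests dividing a total variation $2X/G$ into $n$ equal jumps and coasting from each to the next.

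We are led to the quantities

$$H(X)=\max_{n\ge1}\,n\,h(X/n),\qquad \kappa=\max_{\sigma>0}\frac{h(\sigma)}{\sigma}=0.4023\ldots$$

The second maximum is attained at $\sigma_*=1.98\ldots$, and clearly $H(X)\le\kappa X$. The next lemma is proved in Appendix A.

**Lemma 2.1.**

1. If finitely many $\sigma_i\ge0$ satisfy $\sum\sigma_i\le X$, then $\sum h(\sigma_i)\le H(X)$.
2. If $X\ge1$, every maximizing $n$ satisfies $1\le X/n\le\sqrt8$. For $X\le\sqrt8$ we have $H(X)=h(X)$.
3. If $X\ge1$ and $0\le Y\le X$, then $H(X)\ge H(Y)+0.3(X-Y)$. In particular $H(X)\ge0.3X$.

## 3. A ceiling for every control law

### 3.1. A corrected energy

The energy $z+V^2/2$ used in [1] grows at a rate that involves $\mathbf w'$, which is arbitrarily large in a thin layer. We correct it so that its growth depends only on the variation of the wind over about one turning radius.

Fix a $(G,\Lambda)$-flight with $G\ge4$, and set

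$$\ell=\frac{\pi}{2G},\quad \mu=\frac1{\Lambda G(G+1)},\quad \omega(z)=\int_{z-\ell}^{z+\ell}|\mathbf w'|,\quad \alpha=\frac\omega2+\mu,\quad U=(G+1)\alpha .$$

**Lemma 3.1.** There is a $C^1$ function $E(z,\mathbf v)$ such that, almost everywhere along the flight,

$$\dot E\le-DV^2\big(V-U(z)\big)-\mu .\tag{3.1}$$

Moreover, $N=2(E-z)$ satisfies

$$|N-V^2|\le2\alpha V+\alpha^2 .\tag{3.2}$$

*Proof.* For $|s|\le\ell$ let

$$\chi(s)=\tfrac12\operatorname{sgn}(s)\cos Gs,\qquad \eta(s)=\tfrac G2|\sin Gs|,$$

and let both vanish elsewhere. Define

$$\mathbf r=\chi*\mathbf w',\qquad Q(z)=\iint_{\zeta<z<\zeta'}\chi(\zeta-\zeta')\,\mathbf w'(\zeta)\cdot\mathbf w'(\zeta')\,d\zeta\,d\zeta' .$$

The kernel $\chi$ has a unit jump at $0$ and derivative $-\eta$ elsewhere, so $\mathbf r'=\mathbf w'-\eta*\mathbf w'$. Since $\chi$ is odd, $Q'=\mathbf w'\cdot\mathbf r$. Also $|\mathbf r|\le\omega/2$. Finally, $|Q|$ is at most half the product of the variations of $\mathbf w$ on $[z-\ell,z]$ and $[z,z+\ell]$, so $|Q|\le\omega^2/8$.

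Set

$$E=z+\tfrac12V^2+\mathbf v\cdot\mathbf r+Q+\mu v_z .$$

The bounds on $\mathbf r$ and $Q$ give (3.2). When we differentiate along (2.4), the terms $v_z\mathbf v\cdot\mathbf w'$ and $v_z\mathbf w'\cdot\mathbf r$ cancel. What remains is

$$\dot E=-DV^3-DV\mathbf v\cdot\mathbf r+\int\big(\chi(s)\mathbf L-v_z\eta(s)\mathbf v\big)\cdot\mathbf w'(z-s)\,ds+\mu\dot v_z .$$

Because $\mathbf L\perp\mathbf v$,

$$|\chi\mathbf L-v_z\eta\mathbf v|^2\le\big(\tfrac12GDV^2\big)^2\big(\cos^2Gs+\sin^2Gs\big).$$

The integral is therefore at most $GDV^2\omega/2$. The term before it is at most $DV^2\omega/2$, and $\dot v_z\le(G+1)DV^2-1$. Adding these bounds gives (3.1). ∎

Put $U_0=\frac32(\Lambda G)^{-2/3}<1$. Call $t$ a *charging time* if $V\le U(z)$ and $U(z)\ge U_0$ at time $t$. These times form a closed set. At almost every other time,

$$\dot E\le-V^2(V-U)_+ .\tag{3.3}$$

For $V>U$ this follows at once from (3.1). For $V\le U<U_0$, (3.1) gives $\dot E\le\frac4{27}\Lambda U_0^3-\mu=\frac1{2\Lambda G^2}-\mu\le0$.

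**Lemma 3.2.** If $(s,t]$ contains no charging time and $M(t)=\max_{[s,t]}z$, then

$$P(t)\le P(s)+\frac4G+2\int_{z(s)}^{M(t)}U(\zeta)\,d\zeta .$$

*Proof.* We may assume $s<t$. Let $F(N)=\frac12\log(1+N)$ for $N\ge0$ and $F(N)=N/2$ for $N<0$. Then $0<F'\le\frac12$ and $F(V^2)=h(V)$.

Put $\theta=(2G+3)/(G+1)^2$. At a time that is not a charging time, (3.2) gives $|N-V^2|\le\theta V^2$ if $V>U$, and $|N-V^2|\le\theta$ if $V\le U<1$. In both cases

$$|F(N)-h(V)|\le\frac{\theta}{2(1-\theta)}=\frac{2G+3}{2(G^2-2)}\le\frac2G .\tag{3.4}$$

By continuity, (3.4) also holds at time $s$.

Consider $B=M+F(2(E-M))$, where $M$ is the running maximum of $z$ from time $s$. This expression is nondecreasing in both $M$ and $E$. Hence $B\ge z+F(N)$, with equality at time $s$.

At almost every time, either $\dot M=0$, or $M=z$ and $\dot M=\dot z>0$. In the first case $\dot B\le0$ by (3.3). In the second case, put $R=\sqrt{N_+}$. By (3.2), $R\le V+\alpha\le V+U$. Using (3.3) and $\dot z\le V$, we get

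$$\dot B=\frac{R^2\dot z+\dot E}{1+R^2}\le\dot z\,\frac{R^2-(R-2U)_+^2}{1+R^2}\le\dot z\,\frac{4RU}{1+R^2}\le2U(M)\dot M .$$

Now integrate, and apply (3.4) at both ends. ∎

### 3.2. The ceiling

**Theorem 3.3.** For every $\Lambda\ge1$ there is a constant $C(\Lambda)$ with the following property. Let $G\ge4$ and $X\ge1$. Consider a $(G,\Lambda)$-flight on $[0,t]$, and suppose that $\int|\mathbf w'|\le2X/G$ over the altitudes it visits. Then

$$z(t)+h(V(t))-z(0)\le\Big(1+\frac{C(\Lambda)}G\Big)\Big(h(V(0))+H(X)\Big).$$

*Proof.* Change $\mathbf w$ outside the visited altitudes and increase $X$ by an arbitrarily small amount. We may then assume $\int_{\mathbb R}|\mathbf w'|\le2X/G$. Write $U=U_1+1/(\Lambda G)$, where $U_1=(G+1)\omega/2$. By Fubini's theorem,

$$\int_{\mathbb R}U_1\le(G+1)\,\ell\,\frac{2X}G\le\frac{4X}G .$$

*Step 1: tracing the flight backward.* Let $t_1=t$. Given $t_i$, let $s_i$ be the last charging time in $[0,t_i]$, or $0$ if there is none. Put $\zeta_i=z(s_i)$. If $\zeta_i\le z(0)+2\ell$, stop. Otherwise let $t_{i+1}$ be the first time at which $z=\zeta_i-2\ell$.

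Let $M_i$ and $P_i$ be the maxima of $z$ and $P$ on $[s_i,t_i]$. Then

$$\zeta_{i+1}\le M_{i+1}=\zeta_i-2\ell,\qquad M_i\le P_i .$$

The process therefore stops after some number $n$ of steps. The intervals $[\zeta_i,M_i]$ have disjoint interiors, and so do the windows $[\zeta_i-\ell,\zeta_i+\ell]$. Telescoping gives

$$P(t)-z(0)\le\sum_{i=1}^n(P_i-\zeta_i+2\ell).\tag{3.5}$$

Apply Lemma 3.2 from $s_i$ to the time at which $P_i$ is attained. Since $M_i\le P_i$, we obtain

$$\Big(1-\frac2G\Big)(P_i-\zeta_i)\le h(V(s_i))+\frac4G+2\int_{\zeta_i}^{M_i}U_1 .\tag{3.6}$$

*Step 2: the wind used at each step.* Every $s_i$ is a charging time, except possibly $s_n=0$. For the charging times put $\sigma_i=G\omega(\zeta_i)/2$. The windows do not overlap, so $\sum\sigma_i\le X$. We also have

$$\max\{V(s_i),U_0\}\le U(\zeta_i)=\Big(1+\frac1G\Big)\sigma_i+\frac1{\Lambda G}.$$

Since $\Lambda G\ge4$, this implies $\sigma_i\ge\sigma_{\min}:=\frac12(\Lambda G)^{-2/3}$. Since $h'\le\frac12$ and $h(\lambda\sigma)\le h(\sigma)+\log\lambda$ for $\lambda\ge1$, it also implies $h(V(s_i))\le h(\sigma_i)+\frac3{2G}$. Combining (3.5) and (3.6) yields

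$$\Big(1-\frac2G\Big)\big(P(t)-z(0)\big)\le h(V(0))+\sum_i\Big(h(\sigma_i)+\frac9G\Big)+\frac{8(1+X)}G ,\tag{3.7}$$

where the sum runs over the charging times.

*Step 3: summation.* Suppose first that $G\sigma_{\min}\ge90$. Each $\sigma_i\le0.4$ then satisfies

$$h(\sigma_i)+\frac9G\le\frac{\sigma_i^2}2+0.1\sigma_i\le0.3\sigma_i .$$

At most $2.5X$ of the $\sigma_i$ exceed $0.4$; let $Y$ be their sum. By Lemma 2.1, the sum in (3.7) is at most

$$H(Y)+\frac{23X}G+0.3(X-Y)\le H(X)+\frac{23X}G .$$

If instead $G\sigma_{\min}<90$, then $G$ and $1/\sigma_{\min}$ are bounded in terms of $\Lambda$. The sum has at most $X/\sigma_{\min}$ terms, so it is at most $H(X)+C'(\Lambda)X/G$.

In both cases the theorem follows from (3.7) and $1\le X\le H(X)/0.3$. ∎

Replacing $G$ by $\max\{G,4\}$, we see that $z+h(V)$ is bounded above on every reachable set of (2.3) in a wind of finite total variation. This includes (2.1) for all parameter values.

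## 4. Geometric control analysis in a staircase wind

Throughout this section,

$$1\le\sigma\le3,\qquad a=\frac\sigma G,\qquad \Delta=h(\sigma)-\frac{31}G ,$$

and $G$ exceeds a sufficiently large absolute constant $G_0$. The *step wind* is the limit of (2.2) as $\delta\to0$. It is constant in each gap between the layers $z=j\Delta$.

### 4.1. Overview of the tools

We use two classical results.

- **Relaxation** [10, Chapter 2]. Consider a smooth system that is affine in a control taking values in a compact set. On a compact time interval, any trajectory with controls in the convex hull of that set is a uniform limit of trajectories with the same initial state and controls in the set itself.
- **Krener's theorem** [11], in the form given by the proof in [12, Chapter 8]. Suppose that a family of smooth vector fields on an $r$-manifold satisfies the Lie algebra rank condition everywhere. From any point, and within any neighborhood of it, there is a concatenation of $r$ flows whose endpoint has rank $r$ as a function of the $r$ positive durations.

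The use of full-rank endpoint maps to make reachability stable under perturbation follows Sussmann [13].

A *relaxed flight* is a $(G,1)$-flight with nonzero horizontal air velocity $\mathbf v_h$, together with its horizontal position. Equivalently, $(\cos\phi,\sin\phi)$ in (2.3) is replaced by a control in the closed unit disk. By relaxation, such a flight is a uniform limit of flights with measurable $\phi$. Approximating $\phi$ in $L^1$ by smooth functions, we see that it is also a uniform limit of trajectories of (2.3) with any prescribed initial and final roll angles.

We need a description of relaxed flights in which $W'$ does not appear. Let $\mathbf c=\mathbf v_h+W(z)\mathbf e$ be the horizontal ground velocity. Let $\lambda$ be the component of $\mathbf L$ along $\mathbf v_h^\perp$, the rotation of $\mathbf v_h$ by a right angle. The aerodynamic acceleration is $(\dot{\mathbf c},1+\ddot z)$, and its scalar product with $\mathbf v$ is $-V^3$. Hence

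$$\dot{\mathbf c}=\Phi(\mathbf v_h,\dot z,\ddot z,\lambda):=-\frac{V^3+\dot z(1+\ddot z)}{|\mathbf v_h|^2}\,\mathbf v_h+\lambda\frac{\mathbf v_h^\perp}{|\mathbf v_h|}.\tag{4.1}$$

Conversely, prescribe $z(t)$ and $\lambda(t)$ and solve (4.1). The result is a relaxed flight as long as $\mathbf v_h\ne0$ and

$$|\mathbf L|^2=|\Phi|^2+(1+\ddot z)^2-V^4\le G^2V^4 .$$

When $\dot z=0$, the left side equals $\lambda^2+(1+\ddot z)^2$.

### 4.2. Ideal flights in the step wind

**Definition 2 (ideal flights).** An *ideal flight* is a finite concatenation of pieces of the following two kinds, with continuous position and ground velocity.

- An *arc* is a piecewise smooth relaxed flight in the constant wind of one gap, with $|\mathbf L|\le\frac34GV^2$. It meets a layer only at an endpoint, and there $\dot z=0$ and $V\ge2G^{-1/2}$.
- A *skim* has $z\equiv j\Delta$. Its velocity relative to the mean wind of the layer, $\mathbf q=\mathbf c-(2j+1)a\mathbf e$, satisfies $|\mathbf q|>a$ and

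$$\dot{\mathbf q}=\tfrac12\Phi(\mathbf q-a\mathbf e,0,0,\lambda_+)+\tfrac12\Phi(\mathbf q+a\mathbf e,0,0,\lambda_-),\qquad \lambda_\pm^2+1<G^2(|\mathbf q|-a)^4 .\tag{4.2}$$

Here $\lambda_\pm$ are piecewise continuous, and the inequality also holds for their one-sided limits.

A skim is the limit of the shallow arcs of [7], with half of the time spent on each side of the layer. Let $\Gamma$ be the following cross in the $\mathbf q$-plane, whose first coordinate is crosswind:

$$\Gamma=\Big\{(p,0):\ \frac{1.9}{\sqrt G}\le p\le\sigma\Big(1-\frac5G\Big)\Big\}\cup\Big\{\big(\tfrac12,p\big):\ |p|\le\tfrac1{10}\Big\}.$$

**Lemma 4.1.** Every polygonal path in $\Gamma$ or in $-\Gamma$ is the velocity $\mathbf q$ of a skim, if it is traversed slowly enough. Pauses of any length are allowed.

*Proof.* Put $p=|\mathbf q|$, $\mathbf v_\pm=\mathbf q\mp a\mathbf e$ and $V_\pm=|\mathbf v_\pm|$. Since $|\mathbf v_+\times\mathbf v_-|=2a|q_x|\neq0$, equation (4.2) determines $\lambda_\pm$ continuously from $(\mathbf q,\dot{\mathbf q})$. By compactness it suffices to verify the strict inequality when $\dot{\mathbf q}=0$.

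Taking scalar products of (4.2) with $\mathbf v_\mp$ gives

$$|\lambda_\pm|\le\frac{(V_+^2+V_-^2)V_+V_-}{2a|q_x|}\le\frac{(p^2+a^2)^2}{a|q_x|}.$$

So it is enough to show that

$$\frac{(p^2+a^2)^4}{\sigma^2q_x^2(p-a)^4}+\frac1{G^2(p-a)^4}<1 .$$

On the first segment with $p\le\sigma/2$, the left side is at most $\frac14+1.9^{-4}+O(G^{-1/2})$. On the rest of that segment $a/p\le2/G$, and the left side is at most

$$(1-5/G)^2(1-2/G)^{-4}+O(G^{-2})=1-2/G+O(G^{-2}).$$

On the second segment it is at most $0.28+O(1/G)$. ∎

**Lemma 4.2.** Consider a state at height $Z\ge5/G$ above a layer, in the wind of the gap above that layer. Assume one of the following:

- (a) $h(V)\ge12/G$ and $Z+h(V)<\Delta$;
- (b) $h(V)=12/G$, $Z=\Delta$ and $\gamma=0$.

For either choice of sign, there is an arc that ends at this state and starts on the layer with $\mathbf q\in\pm\Gamma$. There is also an arc that starts at this state and ends on the layer with $\mathbf q\in\pm\Gamma$. Both stay below height $\Delta$, except at the given state in case (b).

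*Proof.* We work in the frame of the air and first construct a curve. It leaves the layer horizontally with any given heading, and it reaches height $Z$ with any given nonvertical tangent. Put $\gamma_*=\arccos(1/G)$. The curve has three parts:

1. a circular arc of radius $2/G$ in a vertical plane, from slope angle $0$ to $\gamma_*$;
2. a helix of slope angle $\gamma_*$, along which the heading changes by at most $\pi$;
3. a circular arc of radius $2/G$ in a vertical plane, from $\gamma_*$ to the final slope angle.

Each circular part changes the height by at most $2/G$, so the helix rises by between $1/G$ and $Z+2/G$. Its curvature is therefore at most $\pi$. The circular parts have total length at most $3\pi/G$, and the whole curve has length at most $Z+13/G$. After its initial point, the curve stays at heights in $(0,Z+2/G]$. If the final tangent is horizontal, it stays below $Z$ until its end.

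We fly this curve upward for the first arc. For the second arc we choose the opposite tangents and fly it downward. If $s$ is arclength in the direction of flight, then

$$\frac{d}{ds}h(V)=-\frac{V^2+\sin\gamma}{1+V^2}\in[-1,1].\tag{4.3}$$

In both cases we solve (4.3) starting from the upper end. As we move down the helix, $h(V)$ increases whenever $h(V)\le0.3$. Hence, along the whole curve,

$$\frac2G\le\frac{12-3\pi}G\le h(V)\le\Delta+\frac{25}G=h(\sigma)-\frac6G .$$

In particular $V^2\ge4/G$. The curvature is at most $G/2$, so the required lift is at most $GV^2/2+1\le\frac34GV^2$.

At the layer, the same bounds give $2G^{-1/2}\le V\le\sigma(1-5/G)$. Thus $\mathbf q=(\sqrt{V^2-a^2},0)$ belongs to $\Gamma$. Equation (4.3) does not involve the headings. We may therefore choose the heading at the layer afterward, so that the air velocity there is $\pm\mathbf q-a\mathbf e$. ∎

### 4.3. Exact controllability

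We next pass from ideal flights to true trajectories. Ideal flights have no roll angle, so that coordinate is ignored when we speak of their endpoints.

**Lemma 4.3.** Let $I$ be an open interval of altitudes. Let $W_\nu$ be smooth nondecreasing winds that converge to a step wind, with all derivatives, on compact subsets of $I$ that avoid the layers. Let $\xi,\xi'$ be states off the layers. Suppose that ideal flights within $I$ join $\xi$ to every state near $\xi'$.

Then there are neighborhoods of $\xi$ and $\xi'$ such that, for all large $\nu$, system (2.3) in the wind $W_\nu$ can be steered exactly from any state of the first to any state of the second, within $I$.

*Proof.* In a constant wind, (2.3) satisfies the Lie algebra rank condition everywhere (Appendix B). Apply Krener's theorem to the time-reversed system in a small neighborhood of $\xi'$. It gives a backward endpoint map of rank $7$. This map changes little in $C^1$ when $\xi'$ is moved slightly and the constant wind is replaced by $W_\nu$. By the inverse function theorem there is a fixed open ball $\mathcal B$ near $\xi'$ with the following property: for large $\nu$, each state of $\mathcal B$ can be steered to each state sufficiently near $\xi'$.

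It remains to reach $\mathcal B$. Take an ideal flight from $\xi$ to the center of $\mathcal B$. On its arcs, keep $z(t)$ and $\lambda(t)$. On each skim $[t_0,t_1]$, use

$$z(t)=j\Delta+\varepsilon^3(t-t_0)^2(t_1-t)^2\sin(t/\varepsilon),$$

and let $\lambda=\lambda_\pm$ according to the sign of $\sin(t/\varepsilon)$.

As $\varepsilon\to0$, both $\dot z$ and $\ddot z$ tend uniformly to $0$ on the skims. The indicator functions of the two signs tend weakly to $\frac12$. By (4.2) and Gronwall's inequality, the solution of (4.1) in the step wind tends uniformly to the ideal one.

Fix a small $\varepsilon$. The function $z(t)$ meets the layers at finitely many times, so $W_\nu(z(t))$ converges boundedly almost everywhere. The solutions of (4.1) therefore converge uniformly as $\nu\to\infty$. Initial states near $\xi$ are accommodated by changing $\mathbf c(0)$ and the initial position, and by adding a $C^2$-small function to $z$ near $t=0$.

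We must check the lift constraint. Near a layer, $W_\nu$ lies between the two adjacent step values, up to an error that tends to zero.

- On a skim, $V\ge|\mathbf q|-a-o(1)$ and $|\mathbf L|^2=\lambda_\pm^2+1+o(1)$, so the inequality in (4.2) suffices.
- At an endpoint of an arc on a layer, $\dot z=0$. Changing the wind by at most $2a$ leaves $|\mathbf L|$ unchanged and multiplies $V$ by $1+O(G^{-1/2})$. The factor $\frac34$ thus leaves room at that endpoint and near it.
- On the rest of an arc, the convergence is uniform.

We obtain relaxed flights in $W_\nu$ that end arbitrarily near the center of $\mathcal B$, uniformly for large $\nu$ and initial states near $\xi$. Relaxation turns them into trajectories of (2.3) that end in $\mathcal B$. ∎

Define the open set

$$\mathcal D=\Big\{(z,V,\gamma,\psi,\phi):\ z>\frac{20}G,\quad z+h(V)<\Delta-\frac1G\Big\}.$$

For $\mathcal K\subset\mathcal D$, let $\mathcal K_j$ be the set of all states $(x,y,z+j\Delta,V,\gamma,\psi,\phi)$ with $(x,y)\in\mathbb R^2$ and $(z,V,\gamma,\psi,\phi)\in\mathcal K$.

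**Theorem 4.4.** Let $G\ge G_0$ and $1\le\sigma\le3$, and let $\mathcal K\subset\mathcal D$ be compact. There is $\delta_0>0$ such that the following holds for all $0<\delta<\delta_0$ and all $1\le n\le\infty$. In the wind (2.2), system (2.3) can be steered exactly from any state of $\bigcup_{0\le j<n}\mathcal K_j$ to any other, while staying above $z=-1/G$.

*Proof.* *Step 1: ideal flights.* Consider the step wind with layers at $0$ and $\Delta$. We claim that ideal flights join any two states of $\mathcal D_0\cup\mathcal D_1$.

First take such a state with $h(V)<12/G$, and fly with $\mathbf L=0$, forward or backward in time. Then $\dot{\mathbf v}_h=-V\mathbf v_h$, so $\mathbf v_h$ does not vanish. While $h(V)\le12/G$, we have $V\le5G^{-1/2}$ and $|\dot v_z+1|\le25/G$. Hence $h(V)$ reaches $12/G$ within time $11G^{-1/2}$. By (2.5), $P$ changes by $O(G^{-2})$ in that time. The flight therefore stays in its gap and ends at a state satisfying the hypotheses of Lemma 4.2(a).

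Every other state of $\mathcal D_0\cup\mathcal D_1$ already satisfies those hypotheses. So each state is joined, in both directions, to both $\Gamma$ and $-\Gamma$ on the layer below it.

Lemma 4.2(b) joins the two layers in both directions; we choose the upper heading so that $\mathbf q\in\pm\Gamma$ there. Lemma 4.1 allows any motion within $\Gamma$ or within $-\Gamma$. A climb into $\mathcal D_0$ followed by a descent passes from $\Gamma$ to $-\Gamma$, or back.

Consequently, some ideal flight joins the first state to a horizontal translate of the second and visits all four points $\mathbf q=(\pm\frac12,\pm\frac1{10})$ on the lower layer. The four ground velocities $\mathbf q+a\mathbf e$ positively span the plane. Suitable pauses at these points remove the horizontal error, which proves the claim. Flights between states of $\mathcal D_0$ need only the lower layer and stay below $\Delta$.

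*Step 2: thin layers.* Put $W^{(j)}(z)=W(z+j\Delta)-2ja$. As $\delta\to0$, these winds converge to the one-layer step wind on $I=(-1/G,\Delta)$. If $j+1<n$, they converge to the two-layer step wind on $I=(-1/G,2\Delta)$. The convergence is of the kind required in Lemma 4.3. It is uniform in $j$ and $n$, because the other layers contribute a geometric series.

We claim that for small $\delta$, and for all $j<n$, any two states of $\mathcal K_0$ with $|x|,|y|\le1$ can be joined within $I$ in the wind $W^{(j)}$. If $j+1<n$, we claim the same for $\mathcal K_0\cup\mathcal K_1$. Otherwise there would be counterexamples with $\delta_\nu\to0$. By compactness their endpoints converge along a subsequence, and this contradicts Step 1 and Lemma 4.3.

*Step 3: chaining.* Adding a constant to the wind affects only the horizontal position. So in the wind $W$, and up to horizontal translation, we can pass between any two states of $\mathcal K_j\cup\mathcal K_{j+1}$ whenever $j+1<n$. Since $W^{(0)}=W$, repeated use of Step 2 joins any two states of $\mathcal K_0$ exactly.

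Given initial and final states, choose a trajectory from the initial state to $\mathcal K_0$, and a trajectory from $\mathcal K_0$ to a translate of the final state. Translate the second trajectory so that it ends at the final state. Then join the two in $\mathcal K_0$. ∎

## 5. How far rolling can take the bird

### 5.1. Results

**Corollary 5.1 (sharp ceiling).** Let $G\ge G_0$ and $X\ge1$. Consider all smooth winds of total variation at most $2X/G$, and all trajectories of (2.3) that start at speed $G^{-1/2}$. The supremum of the altitude gain is $(1+O(1/G))H(X)$, uniformly in $X$.

*Proof.* The upper bound follows from Theorem 3.3, since $h(G^{-1/2})\le1/(2G)$. For the lower bound, take a maximizing $n$ and put $\sigma=X/n$. By Lemma 2.1, $\sigma\in[1,\sqrt8]$, so $n\le X$. Theorem 4.4 joins states of speed $G^{-1/2}$ at the altitudes $21/G$ and $n\Delta-3/G$. The gain is at least $H(X)-55X/G$. ∎

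For the wind of [1], the two theorems locate the boundary of the reachable set above the layer.

**Corollary 5.2 (one logistic layer).** Let $G\ge G_0$, and let the wind be (2.1) with $\sigma=GW_0/2\in[1,\sqrt8]$. Start at $z=21/G$ with speed $G^{-1/2}$.

1. For every $\delta$, each reachable state satisfies $z+h(V)\le h(\sigma)+O(1/G)$.
2. Fix a compact set of values $(z,V,\gamma,\psi,\phi)$ with $z>20/G$ and $z+h(V)<h(\sigma)-32/G$. For small $\delta$, all of them are reachable at every horizontal position.

*Proof.* Use Theorem 3.3 with $H(\sigma)=h(\sigma)$, and Theorem 4.4 with $n=1$. ∎

Call a smooth wind *climbable* if it admits a trajectory whose altitude is bounded below but not above. Its *mean shear* is $\liminf_{Z\to\infty}Z^{-1}\int_0^Z|W'|$.

**Corollary 5.3 (least mean shear).** For $G\ge G_0$, the infimum of the mean shear over climbable winds is

$$\beta_*=\frac2{\kappa G}\big(1+O(1/G)\big),\qquad \frac2\kappa=4.97\ldots$$

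There is a staircase with mean shear of this form in which the bird, from a suitable initial state, can reach every point of space above its starting altitude. In contrast, no wind with $\sup|W'|\le2/\sqrt{G+1}$ is climbable.

*Proof.* For the lower bound, apply Theorem 3.3 at the first time the flight reaches altitude $Z$. Use $H(X)\le\kappa X$ and let $Z\to\infty$.

For the upper bound, take $\sigma=\sigma_*$ and $n=\infty$ in Theorem 4.4. The mean shear is $2\sigma_*/(G\Delta)$. The bird can visit $\mathcal K_0,\mathcal K_1,\dots$ in turn, so it passes through every higher altitude. It can also make any horizontal translation before it starts to climb.

For the last statement, put $\mu_0=\frac12(G+1)^{-3/2}$. Since $|v_z\,\mathbf v\cdot\mathbf w'|\le\frac12|W'|V^2$,

$$\frac d{dt}\Big(z+\frac{V^2}2+\mu_0v_z\Big)\le-V^3+\frac{3V^2}{2\sqrt{G+1}}-\mu_0\le0 .$$

Hence $z$ is bounded above. ∎

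A linear wind therefore needs at least $(\kappa+o(1))\sqrt G$ times the mean shear of the best staircase. In physical units, with $V_c$ the level-flight speed, $\beta_*\sim4.97\,(g/V_c)\,G^{-3/2}$. A linear wind needs at least $(2+o(1))(g/V_c)\,G^{-1}$.

We can now measure the cost of fixing the lift coefficient.

**Corollary 5.4 (price of rolling alone).** Let $C_D=\epsilon(C_{D0}+KC_L^2)$ and $0\le C_L\le C_{\max}$. Here $C_{D0},K>0$ and $C_{\max}$ are fixed, with $C_{\max}\ge C_*:=\sqrt{C_{D0}/K}$. Let $\beta_{\rm free}$ be the infimum of the mean shear over climbable winds when $C_L$ is a second, measurable control. Let $\beta_{\rm fix}$ be the infimum when $C_L$ is any constant. Then

$$\lim_{\epsilon\to0}\frac{\beta_{\rm fix}}{\beta_{\rm free}}=\frac{3\sqrt3}4 .$$

*Proof.* Base the units on the drag at zero lift. Let $G=C_*/(2\epsilon C_{D0})$ be the best glide ratio, and put $\tau=C_L/C_*$. Then (2.4) holds with

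$$D=1+\tau^2,\qquad |\mathbf L|=2G\tau V^2\le GDV^2 .$$

Theorem 3.3, with $\Lambda=1+(C_{\max}/C_*)^2$, gives $\beta_{\rm free}\ge(1-o(1))\,2/(\kappa G)$.

For the reverse inequality, repeat Section 4 with $\tau=3/G$ on the helices and $\tau=1$ everywhere else, including the use of Krener's theorem. Three points need checking.

- On a skim, the drag and the available lift both double. The stationary values of $\lambda_\pm$ double as well, so Lemma 4.1 still holds.
- On a helix, the required lift is at most $\pi V^2+1/G\le(\pi+\frac14)V^2$. This is less than three quarters of the available $6V^2$.
- Equation (4.3) now gives $|dh/ds|\le D$. We have $D=1+9/G^2$ on the helices, and $D=2$ on circular parts of total length at most $3\pi/G$.

Lemma 4.3 is unaffected by a piecewise constant schedule for $\tau$. The construction therefore works with larger absolute constants in place of $12$, $13$, $20$ and $31$. It still has $\Delta=h(\sigma_*)-O(1/G)$, so $\beta_{\rm free}\sim2/(\kappa G)$.

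For constant $\tau$, the glide ratio is $2G\tau/(1+\tau^2)$ and the unit of shear is multiplied by $\sqrt{1+\tau^2}$. Uniformly for $\frac1{10}\le\tau\le C_{\max}/C_*$, Corollary 5.3 gives the least mean shear

$$(1+o(1))\,\frac2{\kappa G}\cdot\frac{(1+\tau^2)^{3/2}}{2\tau}.$$

The last factor has its minimum $3\sqrt3/4$ at $\tau=1/\sqrt2$. For $\tau<\frac1{10}$ the glide ratio is below $G/5$. Theorem 3.3 with $G/5$ then gives the larger lower bound $(5-o(1))\,2/(\kappa G)$. ∎

### 5.2. Discussion: this approach and others

The closest earlier analysis is [7], from which we take the shallow-arc maneuver and its top speed. That work treats cycles at a single layer. The new ingredient in our upper bound is Lemma 3.1. It limits the benefit of any wind profile by its variation over one turning radius, without restricting the shape of the trajectory. The recent bound of [14] has a different purpose: it concerns transport effort in a reduced model with fitted coefficients.

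Theorem 3.3 applies to the roll ESC of [1]. It also applies to the lift-coefficient ESC of [15], as long as that coefficient stays bounded. Our climbing flights, however, gain nearly all of their altitude where the shear is negligible, and with it the wind-gain objective of [1]. We do not know whether a model-free feedback can approach the ceiling.

For scale, the albatross of [1] at its best glide has $G\approx40$, $1/d\approx1.2$ km and $V_t\approx109$ m/s. A wind of $7.8$ m/s gives $X\approx1.43$, and the leading term $H(X)/d$ is about 680 m. This number is only illustrative. We have not estimated $G_0$ or $\delta_0$, and we do not claim that the 7 m layer of [1] is thin enough. The construction also uses rapid rolling through all bank angles. A roll-rate or load limit leaves the ceiling valid, but may make it unattainable.

## 6. Conclusions

In a wind of finite total variation, the roll-controlled DS system cannot be globally controllable. For large glide ratio and total variation $2X/G$ with $X\ge1$, the best possible altitude gain from level-flight speed is $H(X)$, up to a relative error $O(1/G)$. With unlimited roll rate, staircases of thin layers attain this value and allow exact steering of all seven states on large sets. For an unbounded climb, concentrating the shear into layers saves a factor of order at least $\sqrt G$ over uniform shear. Fixing the lift coefficient costs the factor $3\sqrt3/4$ in the limit of small drag.

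## Appendix A. The function $H$

*Proof of Lemma 2.1.* Direct expansion shows that, for positive $\sigma,\tau$,

$$h(\sigma+\tau)>h(\sigma)+h(\tau)\iff\sigma\tau<2,\qquad 2h(\sigma/2)>h(\sigma)\iff\sigma^2>8 .$$

The maximum defining $H$ exists because $nh(X/n)\le X^2/(2n)$.

Fix the number of parts and maximize $\sum h(\sigma_i)$ subject to $\sum\sigma_i=X$. At a maximum, any two positive parts $\sigma,\tau$ satisfy $\sigma\tau\ge2$, since otherwise merging them would help. They also satisfy $h'(\sigma)=h'(\tau)$, which means $\sigma=\tau$ or $\sigma\tau=1$. So all positive parts are equal, and part 1 follows.

For a maximizing $n$, splitting shows that $X/n\le\sqrt8$. If $n\ge2$, merging shows that $X/n\ge\sqrt2$. This gives part 2, with a tie between $n=1$ and $n=2$ at $X=\sqrt8$.

On $[1,\infty)$, the function $H$ is locally a maximum of finitely many smooth functions. Almost everywhere its derivative is $h'(X/n)\ge\sqrt8/9>0.3$. On $[0,1]$, $H=h$ is convex, so $H(1)-H(Y)\ge h(1)(1-Y)\ge0.3(1-Y)$. This proves part 3. ∎

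## Appendix B. Lie brackets

Write (2.3) in a constant wind as $\dot\xi=\mathbf f+u\mathbf b$, where $\mathbf b=\partial_\phi$. Let $\mathcal M$ be the module over the smooth functions generated by the Lie algebra of $\mathbf f$ and $\mathbf b$. It is closed under brackets and has the same span as that algebra at each point. We have

$$[\mathbf b,\mathbf f]=GV(-\sin\phi\,\partial_\gamma+\cos\phi\sec\gamma\,\partial_\psi),$$

$$[\mathbf b,[\mathbf b,\mathbf f]]=-GV(\cos\phi\,\partial_\gamma+\sin\phi\sec\gamma\,\partial_\psi).$$

So $\partial_\gamma$ and $\partial_\psi$ belong to $\mathcal M$. Remove these two components from $\mathbf f$, and bracket the remainder once and twice with $\partial_\psi$. The results are two independent horizontal fields, so $\partial_x,\partial_y\in\mathcal M$.

It follows that $\mathbf f_1=V\sin\gamma\,\partial_z-(V^2+\sin\gamma)\partial_V$ belongs to $\mathcal M$. Finally,

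$$[\partial_\gamma,\mathbf f_1]=\cos\gamma\,(V\partial_z-\partial_V),\qquad \mathbf f_1-\tan\gamma\,[\partial_\gamma,\mathbf f_1]=-V^2\partial_V .$$

Thus $\partial_V,\partial_z\in\mathcal M$, and the rank is $7$ at every state.

## References

[1] S. A. Eisa and S. Pokhrel, *Analyzing and mimicking the optimized flight physics of soaring birds: a differential geometric control and extremum seeking system approach with real time implementation*, arXiv:2207.08564, 2022.

[2] Lord Rayleigh, *The soaring of birds*, Nature 27 (1883), 534–535.

[3] Y. J. Zhao, *Optimal patterns of glider dynamic soaring*, Optimal Control Appl. Methods 25 (2004), 67–89.

[4] G. Sachs, *Minimum shear wind strength required for dynamic soaring of albatrosses*, Ibis 147 (2005), 1–10.

[5] P. Lissaman, *Wind energy extraction by birds and flight vehicles*, Technical Soaring 31, no. 2 (2007).

[6] R. Bencatel, P. Kabamba and A. Girard, *Perpetual dynamic soaring in linear wind shear*, J. Guid. Control Dyn. 37 (2014).

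[7] G. D. Bousquet, M. S. Triantafyllou and J.-J. E. Slotine, *Optimal dynamic soaring consists of successive shallow arcs*, J. R. Soc. Interface 14 (2017); see also arXiv:1509.06367.

[8] P. P. Sukumar and M. S. Selig, *Dynamic soaring of sailplanes over open fields*, J. Aircraft 50 (2013).

[9] I. Mir, H. Taha, S. A. Eisa and A. Maqsood, *A controllability perspective of dynamic soaring*, Nonlinear Dynam. 94 (2018).

[10] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.

[11] A. J. Krener, *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control 12 (1974), 43–52.

[12] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[13] H. J. Sussmann, *Some properties of vector field systems that are not altered by small perturbations*, J. Differential Equations 20 (1976), 292–315.

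[14] L. González, J. P. Y. Arnould and S. Bhamla, *Seabird trajectories map onto a reduced optimal-control bound for dynamic soaring*, arXiv:2604.14310, 2026.

[15] S. Martini, D. Kunwar and S. A. Eisa, *Universal extremum seeking mechanism for lift variation in soaring birds flight: a new paradigm in computational physics and biology*, arXiv:2605.20232, 2026.
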